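# Price Discovery with Two-sided Bandit Feedback: Which Equilibria Can a Market Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

A market usually has many competitive equilibria, and the choice among them decides who gains what. We ask which choices can be learned when traders discover their valuations only by trading. We consider transferable-utility markets with semi-bandit feedback and a nonempty core, and require that both the instability of the market and the expected regret of every agent be small. For piecewise linear pricing rules that satisfy a mild regularity condition, the minimax regret in $T$ rounds is $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$, and we give the exact condition for each case. Every market has a rule in the first class, namely the nucleolus. In assignment markets, the VCG payoffs and even the average of the two extreme equilibria are in the second class. In the double auction, a price at any fixed interior fraction of the clearing interval has regret $\tilde\Theta(\sqrt T)$, attained by decentralized bidding, while either endpoint has regret $\Theta(T^{2/3})$. No gap assumption is used.

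## 1 Introduction

On a labor platform, a cloud exchange or a local energy market, a trader often finds out what a transaction is worth only by completing it. The operator must learn an efficient allocation from this noisy experience. It must also discover prices, which determine how the gains are shared and whether anyone would rather trade elsewhere.

Basu and Sankararaman [4] posed this problem for the double auction. They compare each trader's expected payoff with her payoff under known valuations. Their bound on this *individual regret* is $O(\sqrt{T\log T})$ plus terms inversely proportional to gaps between valuations. They close by asking for a matching minimax bound and for a theory of general mechanisms.

Two neighboring results suggest different answers. Jagadeesan et al. [10] keep the cumulative instability of a matching market at $\tilde O(\sqrt T)$, without controlling which equilibrium is approached. Kandasamy et al. [11] fix the VCG payoffs as the target and show that the largest realized regret grows like $T^{2/3}$. The difficulty is that a competitive price depends on the valuations of excluded traders, and these are observed only through inefficient trades.

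In this paper a pricing rule is announced in advance and selects one equilibrium for each valuation profile. The market must stay close to equilibrium round by round, and must give every agent, in expectation, nearly the payoff that the rule promises. We show that the cost of doing so is governed by the geometry of the rule.

### 1.1 Main Contributions

1. **A classification of pricing rules (Theorem 3).** Call a rule *insulated* if its binding stability constraints are locally unaffected by values that no efficient allocation reveals. For regular piecewise linear rules, the minimax regret is
   - $\tilde\Theta(\sqrt T)$ if the rule is continuous and insulated,
   - $\Theta(T^{2/3})$ if it is continuous and not insulated,
   - $\Theta(T)$ if it is discontinuous.

   In double auctions and assignment markets, regularity only asks that an agent get a positive payoff whenever some equilibrium gives her one.

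2. **Square-root price discovery in every market (Theorems 4 and 5).** The nucleolus is always insulated. Hence social regret, instability and all individual regrets can be $\tilde O(\sqrt T)$ together, uniformly over valuations. In double auctions and assignment markets, the analytic center of the core achieves this with constants polynomial in the number of agents. To our knowledge, the best uniform rate previously available for these goals together was the $T^{2/3}$ of explore-then-commit.

3. **Optimal convergence of payoffs (Theorems 4 and 9).** Our prices are randomized, and the payoffs approach their target with average error $\tilde O(T^{-1/4})$. This exponent cannot be improved at square-root social regret.

## 2 System Model

There is a set $A$ of $n$ agents and an unknown vector $\theta\in\Theta=[-1,1]^d$, with $d\ge1$. Each coordinate of $\theta$ belongs to one agent. There is a finite set of *deals*. A deal $f$ has a nonempty set of members $A_f$ and a set $C_f$ of coordinates that belong to its members. The value $v_{a,f}(\theta)$ of member $a$ is the sum of her coordinates in $C_f$, and the surplus of the deal is $v_f(\theta)=\sum_{c\in C_f}\theta_c$. Every coordinate occurs in some deal. Every agent has an outside option, which is a deal with $A_f=\{a\}$ and $C_f=\emptyset$.

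An *allocation* $x$ is a set of deals whose member sets partition $A$. Put $C_x=\bigcup_{f\in x}C_f$ and
$$W(x,\theta)=\sum_{c\in C_x}\theta_c,\qquad W^*(\theta)=\max_xW(x,\theta),\qquad \Delta(x,\theta)=W^*(\theta)-W(x,\theta).$$
The allocation is *efficient* if $\Delta(x,\theta)=0$.

For $z\in\mathbb R^A$ write $z(Q)=\sum_{a\in Q}z_a$ and $z_f=z(A_f)$. The *slack* of a deal is $s_f(\theta,z)=z_f-v_f(\theta)$. Every allocation satisfies
$$\sum_{f\in x}s_f(\theta,z)=z(A)-W(x,\theta).\tag{1}$$
The *core* at $\theta$ consists of the $z$ with $z(A)=W^*(\theta)$ and all slacks nonnegative. We assume that it is nonempty for every $\theta\in\mathbb R^d$. This holds in the following markets [23, 25].

- **Double auction.** There are $N$ buyers and $M$ sellers, with coordinates $B_i$ and $-S_j$. Each buyer–seller pair is a deal of surplus $B_i-S_j$. A common shift of the valuations changes no surplus, so centering them at zero is harmless.
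- **Assignment market.** Each buyer–seller pair is a deal with two coordinates of its own, one for each member.
- **Many-to-many trade** between two sides, with capacities and additive values. A deal is a group of agents with a feasible set of contracts among them.

In the first two markets, the core is the set of competitive equilibrium payoffs [23].

### 2.1 Interaction Protocol

In round $t\le T$ the platform chooses an allocation $x(t)$ and transfers $\tau_a(t)$ that sum to zero within each chosen deal. Member $a$ of deal $f$ obtains the mean payoff $y_a(t)=v_{a,f}(\theta)+\tau_a(t)$. For each $c\in C_{x(t)}$, its owner observes and reports $\theta_c$ plus noise. The noise is independent, centered, $1$-sub-Gaussian, and identically distributed over time for each coordinate.

Policies may randomize and know $T$. As in [4, 10], agents follow the protocol. For the double auction, Proposition 6 removes the need for reports.

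### 2.2 Pricing rules

A *rule* $u$ assigns a core point $u(\theta)$ to every $\theta\in\mathbb R^d$. We require that it not depend on the unit of currency, so $u(b\theta)=b\,u(\theta)$ for $b>0$. It is *piecewise linear* if it is affine on each relatively open face of a finite hyperplane arrangement. We write $\sigma_f(\theta)=s_f(\theta,u(\theta))$.

- In the double auction, let $p^+\ge p^-$ be the $M$-th and $(M+1)$-th largest of all $N+M$ valuations. The clearing prices are $p\in[p^-,p^+]$, with payoffs $(B_i-p)_+$ and $(p-S_j)_+$. The *$\alpha$-double auction* [21] uses $p=(1-\alpha)p^-+\alpha p^+$.
- An assignment market has a buyer-optimal and a seller-optimal core point [23]. The former gives buyers their VCG payoffs [14]. The average of the two is the *fair division point* [26].
- Let $V_\theta(Q)$ be the largest total surplus of a partition of $Q\subseteq A$ into deals. The *nucleolus* [22] lexicographically maximizes the increasingly sorted vector $(z(Q)-V_\theta(Q))_{Q\ne\emptyset}$ subject to $z(A)=W^*(\theta)$.
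- The *analytic center* maximizes, over the core, the product of those slacks that do not vanish on the whole core.

The average price of [4] is the mean of the two marginal trading valuations. It agrees with the $\frac12$-double auction when no excluded valuation lies between those two. Otherwise it need not clear the market.

### 2.3 Regret definition

The individual regret of agent $a$ is, as in [4],
$$R_a(T)=Tu_a(\theta)-\mathbb E\sum_{t\le T}y_a(t).$$
The social regret is $R_{SW}(T)=\mathbb E\sum_t\Delta(x(t),\theta)=\sum_aR_a(T)$. Following [10], the *instability* of a payoff vector is
$$I(\theta,y)=\max\Big\{-\sum_{f\in F}s_f(\theta,y):\ F\text{ is a possibly empty set of deals with disjoint members}\Big\}.$$
This is the most that a group can gain by leaving and trading on its own. It is convex and $1$-Lipschitz in $y$ for the $\ell_1$ norm. Put $R_I(T)=\mathbb E\sum_tI(\theta,y(t))$. By (1), $R_{SW}\le R_I$.

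The *regret* of a policy is $\max\{R_I,\max_aR_a\}$. Let $R^*(u,T)$ be the infimum over policies of its supremum over $\theta\in\Theta$ and the noise laws.

Restricting targets to the core loses nothing. By convexity of $I$, any other division of $W^*(\theta)$ forces linear regret.

## 3 Multilevel Exploration for Price Discovery

The welfare cost of observing coordinate $c$ is its *gap*
$$g_c(\theta)=\min\{\Delta(x,\theta):c\in C_x\}.$$
At $\theta$, a coordinate is *hidden* if $g_c(\theta)>0$. A deal is *tight* if $\sigma_f(\theta)=0$, and *tied* if its slack vanishes on the whole core.

**Definition 1.** A rule is *insulated* if, for every $\theta$, every tight deal $f$ and every hidden coordinate $c$,

1. $c\notin C_f$, and
2. $u_f$ does not depend on coordinate $c$ in some neighborhood of $\theta$.

It is *pinned* if condition 1 fails somewhere. It is *regular* if every tight deal without hidden coordinates is tied.

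Every rule that selects from the relative interior of the core is regular. Our algorithm uses a quantitative form of insulation. Let
$$\mathcal B(\theta;\varepsilon,\delta)=\{\theta'\in\Theta:\ |\theta'_c-\theta_c|\le\varepsilon g_c(\theta)+\delta\text{ for all }c\}.$$

**Definition 2.** For $\Lambda\ge4d$, a rule is *$\Lambda$-insulated* if for all $\theta,\theta'\in\Theta$ and all deals $f$:

- (A1) $\|u(\theta')-u(\theta)\|_1\le\Lambda\|\theta'-\theta\|_\infty$.
- (A2) $\sum_{c\in C_f}g_c(\theta)\le\Lambda\sigma_f(\theta)$.
- (A3) $|u_f(\theta')-u_f(\theta)|\le\Lambda\varepsilon\sigma_f(\theta)$ whenever $0\le\varepsilon\le1/\Lambda$ and $\theta'\in\mathcal B(\theta;\varepsilon,0)$.

**Algorithm 1.** Set $\eta=1/(32\Lambda)$ and $\lambda=\lceil2\log(2dT^2)\rceil$. Let $\bar\theta_c[i]$ be the mean of the first $\lambda4^i$ observations of $c$, clipped to $[-1,1]$. Start with the estimate $\phi=0$ and the target payoffs $Z=0$. Epoch $k=1,2,\dots$ has $d\lambda4^k$ rounds and accuracy $\delta=2^{-k}$.

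1. *Plan.* For each $c$, choose an allocation $x_c$ attaining $g_c(\phi)$. Let $j_c$ be the largest integer $j\ge1$ with $4^j\delta\le\eta g_c(\phi)$, or $0$ if there is none. Put $i_c(\ell)=k-(j_c-\ell)_+$.
2. *Draw a level* $L\in\{0,\dots,k\}$ independently, with $\mathbb P(L=\ell)=4^{-\ell}$ for $\ell\ge1$.
3. *Trade.* Play each $x_c$ for $\lambda4^{i_c(L)}$ rounds. In the remaining rounds play an allocation that is efficient for $\phi$. In every round, pay member $a$ of a chosen deal $f$
$$\tau_a=Z_a-v_{a,f}(\phi)-s_f(\phi,Z)/|A_f|.\tag{2}$$
4. *Update.* Define $\theta^\ell_c=\bar\theta_c[i_c(\ell)]$. Set $\phi\leftarrow\theta^0$ and
$$Z\leftarrow u(\theta^0)+4^L\big(u(\theta^L)-u(\theta^{L-1})\big),\tag{3}$$
where the last term is omitted if $L=0$.

The transfers (2) sum to zero within each deal. Since $g_c\le d$, we have $4^{j_c}\delta\le1$ and so $0\le i_c(\ell)\le k$.

**Key Insights:** A budget of $\sqrt T$ buys about $\sqrt T$ observations of an excluded trader. This leaves an error of $T^{-1/4}$. Near a kink of the rule, such as a tie between two excluded buyers, the plug-in price has a bias of the same order. The correction (3) reduces the bias to order $\delta$ by exploring $4^\ell$ times longer with probability $4^{-\ell}$. It is the single-term estimator of Rhee and Glynn [20], applied on top of inverse gap weighting [1].

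The correction is occasionally large, so it could destroy stability. With our sample sizes, however, its contribution from coordinate $c$ is $O(\eta g_c)$. Under an insulated rule, every constraint affected by $c$ has slack at least proportional to $g_c$. Thus a value that is expensive to learn also leaves room in the price. An extreme equilibrium leaves no such room.

## 4 Regret Upper Bound and Classification

Our main result is the following classification. Its constants depend on the market and the rule.

**Theorem 3.** *Let $u$ be a piecewise linear rule.*

- *(a) If $u$ is continuous and insulated, then $\sqrt T/8\le R^*(u,T)\le O(\sqrt T\log^{3/2}T)$.*
- *(b) If $u$ is continuous and not insulated, and is either regular or pinned, then $R^*(u,T)=\Theta(T^{2/3})$.*
- *(c) If $u$ is discontinuous, then $R^*(u,T)=\Theta(T)$.*

*These cases exhaust the regular piecewise linear rules.*

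The upper bound in (a) comes from the next theorem, which does not need piecewise linearity.

**Theorem 4.** *For a $\Lambda$-insulated rule and every $\theta\in\Theta$, Algorithm 1 has regret at most*
$$\bar R=Cn\Lambda\sqrt{dT}\,\log^{3/2}(2dT),$$
*where $C$ is an absolute constant. Moreover,*
$$\mathbb E\sum_{t\le T}\|y(t)-u(\theta)\|_1\le\bar R+C\Lambda\,(d\log(2dT))^{1/4}\,T^{3/4}.$$

We next place the standard rules in the classification.

**Theorem 5.**

- *(a) In every market, the nucleolus is continuous, piecewise linear and insulated.*
- *(b) In double auctions and assignment markets, the analytic center is $12n^3$-insulated.*
- *(c) The $\alpha$-double auction is continuous and piecewise linear. It is insulated for $0<\alpha<1$. It is pinned for $\alpha\in\{0,1\}$ if $N,M\ge2$.*
- *(d) In an assignment market with at least two agents per side, every fixed convex combination of the buyer-optimal and seller-optimal points is continuous, piecewise linear and pinned.*

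| Market | Rule | Minimax regret |
|---|---|---|
| Any | Nucleolus | $\tilde\Theta(\sqrt T)$ |
| Double auction | $0<\alpha<1$ | $\tilde\Theta(\sqrt T)$ |
| Double auction | $\alpha\in\{0,1\}$ | $\Theta(T^{2/3})$ |
| Assignment | Analytic center | $\tilde\Theta(\sqrt T)$, polynomial in $n$ |
| Assignment | VCG or fair division | $\Theta(T^{2/3})$ |

In the double auction, the guarantees hold in the decentralized model of [4].

**Proposition 6.** *Suppose that the auctioneer sorts the bids and trades up to the last index at which the bid is at least the ask, at a single price between those two. Suppose that agents know $N,M,T$, the rule and their own labels, and see only whether they traded and their own noisy valuations. Then a bidding protocol attains the bounds of Theorem 4 up to a factor $O(n)$.*

**Average pricing:** In the double auction, the midpoint price is both the nucleolus and the fair division point [19]. In assignment markets these two extensions of average pricing differ, and only the nucleolus keeps the square-root rate.

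**Interior prices can still be hard:** Take the mean of all valuations and clip it to the middle third of $[p^-,p^+]$. This rule is continuous, piecewise linear and regular. At $B=(0,-1)$, $S=(0,1)$, the outside option of buyer 1 is tight. Her payoff depends on the hidden value $B_2$ in every neighborhood of this point. The rule therefore has regret $\Theta(T^{2/3})$.

### 4.1 Proof Outline of Regret Upper Bounds

The full proofs are in Appendix A.

**Exploration cost:** An estimate whose errors are a small fraction of the gaps determines all gaps up to constant factors and $O(d\delta)$ (Lemma 10). Each level then adds $O(\Lambda\delta)$ expected welfare loss per round (Lemma 11).

**Stable and nearly unbiased targets:** The sum over levels telescopes, so $Z$ has bias $O(\Lambda\delta)$. Insulation keeps every slack of $Z$ above $-2\Lambda\delta$, whichever level is drawn (Lemma 12).

**From targets to payoffs:** The transfers (2) deliver $Z$ up to twice the welfare loss of the round and $O(n\Lambda\delta)$ (Lemma 13).

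## 5 Lower Bounds

All lower bounds use standard Gaussian noise and allow a centralized platform. The proofs are in Appendix B.

### 5.1 $\Omega(T^{2/3})$ lower bound without insulation

**Theorem 7.** *If $u$ is pinned, then $R^*(u,T)=\Omega(T^{2/3})$. The same holds if $u$ is continuous, piecewise linear, regular and not insulated.*

In both cases, stability and the individual guarantees confine one slack to a range of order $T^{-1/3}$. The policy must respond to a change of that size in a hidden value, which takes order $T^{2/3}$ costly observations.

### 5.2 $\Omega(\sqrt T)$ and $\Omega(T)$ lower bounds

**Theorem 8.** *Every policy has worst-case social regret at least $\sqrt T/8$. Every discontinuous rule has $R^*(u,T)=\Omega(T)$.*

### 5.3 Lower bound on payoff fluctuations

**Theorem 9.** *Suppose that on some nonempty open set $u_a$ is affine, $\partial u_a/\partial\theta_c\ne0$ and $g_c>0$. There is $\kappa>0$ such that, for large $T$, every policy with worst-case social regret $R\le\kappa T$ satisfies*
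$$\sup_\theta\ \mathbb E\Big|\sum_{t\le T}y_a(t)-Tu_a(\theta)\Big|\ge\kappa T/\sqrt R.$$

This applies to the midpoint price with two buyers and one seller, on the set $B_1>B_2>S_1$. So the exponent $3/4$ in Theorem 4 is optimal. It also shows that a $T^{2/3}$ barrier remains if realized payoffs are controlled in place of expected payoffs.

## 6 Related Work

**Bandit learning in markets:** Individual regret in two-sided markets was studied without transfers in [15] and with fixed transfer rules in [8]. The bounds there, like those of [4], depend on gaps. We take the instability measure from [10], whose dependence on market size is better than ours when stability is the only goal. Tran et al. [27] learn some point of the core of a strictly convex game.

**Learning payments:** The $T^{2/3}$ bound of [11] concerns the expected maximum of realized regrets. Theorem 7 concerns expected regrets under a stability requirement, and it separates one equilibrium from another. Babaioff, Kleinberg and Slivkins [2] used randomized payments to bypass a different $T^{2/3}$ barrier, for truthful bandit auctions. Trade-offs of the type in Theorem 9 are known for bandit inference [24] and for frozen payments [9].

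**Debiasing:** Randomized multilevel estimators are due to McLeish [16] and Rhee and Glynn [20]. Blanchet and Glynn [6] apply them to functions of means. Bernoulli factories [18] give bounded unbiased estimators of Lipschitz functions of a coin's bias. Here the estimate must stay near an unknown polytope, and the sampling costs are unknown too.

**Classification theorems:** The same three exponents appear in finite partial monitoring [3]. That theory concerns one loss compared with the best fixed action. Our benchmark is a vector of payoffs chosen by an arbitrary rule, and our proofs do not use that theory.

## 7 Conclusion and Future Work

Every market in our model has an equilibrium that can be discovered with $\tilde O(\sqrt T)$ regret for all participants. Among regular piecewise linear rules, continuity and insulation characterize when this is possible.

We have not classified the rules that are neither regular, insulated nor pinned. We also do not know whether the logarithmic factor can be removed, or whether the nucleolus of an assignment market admits a polynomial $\Lambda$. Finally, low instability limits the gain from leaving the market, but strategic misreporting remains to be studied.

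## A Proofs from Section 4

**Lemma 10.** *If $\theta'\in\mathcal B(\theta;\varepsilon,\delta)$ and $\varepsilon\le1/(4d)$, then $|W^*(\theta')-W^*(\theta)|\le d\delta$. Moreover, for all $x$ and $c$,*
$$|\Delta(x,\theta')-\Delta(x,\theta)|\le\tfrac14\Delta(x,\theta)+2d\delta,\qquad|g_c(\theta')-g_c(\theta)|\le\tfrac14g_c(\theta)+2d\delta.$$

*Proof.* Every $c\in C_x$ has $g_c(\theta)\le\Delta(x,\theta)$. Hence $|W(x,\theta')-W(x,\theta)|\le\Delta(x,\theta)/4+d\delta$. It follows that $W(x,\theta')\le W^*(\theta)+d\delta$ for all $x$, and that $W(x,\theta')\ge W^*(\theta)-d\delta$ if $x$ is efficient for $\theta$. This proves the first two claims. Minimizing over $x$ with $c\in C_x$ proves the third. ∎

### A.1 Proof of Theorem 4

Draw in advance an infinite sequence of observations for each coordinate, and call the result the *tape*. The vectors $\theta^\ell$ are then defined for all $\ell$, whether or not they are observed. The update of $\phi$ does not involve $L$. By induction, in every epoch $\phi$, the $j_c$ and the $\theta^\ell$ are functions of the tape alone.

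Let $\mathcal E$ be the event that $|\bar\theta_c[i]-\theta_c|\le2^{-i}$ for all $c$ and $0\le i<T$. It fails with probability at most $2dTe^{-\lambda/2}\le1/T$. In Lemmas 11–13 we fix a tape in $\mathcal E$, write $\mathbb E_L$ for expectation over the levels, and abbreviate $g_c=g_c(\theta)$ and $\sigma_f=\sigma_f(\theta)$.

**Lemma 11.** *Epoch $k$ starts with $\phi\in\mathcal B(\theta;\eta,2\delta)$. Its expected welfare loss is at most $(192\Lambda(k+1)+6d)\,d\lambda2^k$. If the epoch is completed, then:*

- *(i) $\theta^\ell\in\mathcal B(\theta;\eta,\delta)$ for all $\ell$, $\ \|\theta^0-\theta\|_\infty\le\sqrt\delta$ and $\|\theta^k-\theta\|_\infty\le\delta$.*
- *(ii) For $\ell\ge1$, $\ \theta^\ell\in\mathcal B(\theta^{\ell-1};12\eta4^{-\ell},0)$ and $\|\theta^\ell-\theta^{\ell-1}\|_\infty\le3\cdot2^{-\ell}\sqrt\delta$.*

*Proof.* The claim about $\phi$ is trivial for $k=1$. For $k>1$ it is (i) of the preceding epoch, so we may argue by induction.

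Lemma 10 gives $g_c(\phi)\le\frac54g_c+4d\delta$. If $j_c\ge1$, then $4d\delta\le d\eta g_c(\phi)\le g_c(\phi)/128$, so $g_c(\phi)\le2g_c$. Therefore
$$4^{j_c}\delta\le2\eta g_c\qquad\text{whenever }j_c\ge1.\tag{4}$$

On $\mathcal E$ we have $|\theta_c^\ell-\theta_c|\le2^{(j_c-\ell)_+}\delta$. The right side equals $\delta$ if $\ell\ge j_c$. Otherwise it is at most $4^{j_c}\delta/2\le\eta g_c$. Also $2^{j_c}\delta\le\sqrt\delta$, because $4^{j_c}\delta\le1$. This proves (i).

The numbers $\theta_c^\ell$ and $\theta_c^{\ell-1}$ coincide unless $\ell\le j_c$. In that case
$$|\theta_c^\ell-\theta_c^{\ell-1}|\le3\cdot2^{j_c-\ell}\delta\le3\cdot4^{j_c-\ell}\delta\le6\eta4^{-\ell}g_c.$$
For such $c$, Lemma 10 and (4) give $g_c(\theta^{\ell-1})\ge\frac34g_c-2d\delta\ge g_c/2$. This proves (ii).

By the definition of $j_c$, we have $g_c(\phi)<4^{j_c+1}\delta/\eta$. Lemma 10 now yields
$$\Delta(x_c,\theta)\le\tfrac43\big(g_c(\phi)+4d\delta\big)\le6\cdot4^{j_c}\delta/\eta.$$
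This allocation is scheduled for at most $\lambda4^{k-j_c+L}$ rounds, at a total loss of at most $192\Lambda\lambda2^k4^L$. We have $\mathbb E_L4^L\le k+1$. Each remaining round loses at most $\frac43\cdot4d\delta\le6d\delta$, again by Lemma 10. Summing gives the stated loss. ∎

**Lemma 12.** *The vector $Z$ computed at the end of an epoch of accuracy $\delta$ satisfies, for every value of $L$,*
$$Z(A)\le W^*(\theta)+d\delta,\qquad s_f(\theta,Z)\ge-2\Lambda\delta\quad\text{for all }f.$$
*Moreover, $\|\mathbb E_LZ-u(\theta)\|_1\le\Lambda\delta$ and $\mathbb E_L\|Z-u(\theta)\|_1\le4\Lambda\sqrt\delta$. The initial vector $Z=0$ satisfies the same bounds with $\delta=1$.*

*Proof.* The claim about $Z=0$ holds because $|v_f|\le d$ and $\|u(\theta)\|_1=W^*(\theta)\le d$.

By Lemma 11(ii) and Lemma 10, all the $\theta^\ell$ have the same optimal welfare. Hence $Z(A)=W^*(\theta^0)\le W^*(\theta)+d\delta$.

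Every $\theta'\in\mathcal B(\theta;\eta,\delta)$ is within $\delta$ in sup norm of a point of $\mathcal B(\theta;\eta,0)$. So (A1)–(A3) give
$$|u_f(\theta')-u_f(\theta)|\le\sigma_f/32+\Lambda\delta,\qquad|v_f(\theta')-v_f(\theta)|\le\sigma_f/32+d\delta.$$
In particular, $\sigma_f(\theta^{\ell-1})\le2\sigma_f+2\Lambda\delta$. Applying (A3) at $\theta^{\ell-1}$ and using Lemma 11(ii),
$$4^\ell|u_f(\theta^\ell)-u_f(\theta^{\ell-1})|\le12\eta\Lambda\,\sigma_f(\theta^{\ell-1})\le\tfrac34(\sigma_f+\Lambda\delta).$$
Therefore
$$s_f(\theta,Z)\ge\sigma_f-(\sigma_f/32+\Lambda\delta)-\tfrac34(\sigma_f+\Lambda\delta)\ge-2\Lambda\delta.$$

Averaging (3) over $L$ gives a telescoping sum, so $\mathbb E_LZ=u(\theta^k)$. The bias bound follows from (A1) and Lemma 11(i). Finally, (A1) and Lemma 11 give
$$\mathbb E_L\|Z-u(\theta)\|_1\le\Lambda\sqrt\delta+\sum_{\ell\ge1}3\Lambda2^{-\ell}\sqrt\delta=4\Lambda\sqrt\delta.\qquad∎$$

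**Lemma 13.** *Consider a round in an epoch of accuracy $\delta$, with allocation $x$, current target $Z$ and payoffs $y$. Then*
$$\|y-Z\|_1\le2\Delta(x,\theta)+13n\Lambda\delta,\qquad I(\theta,y)\le2\Delta(x,\theta)+17n\Lambda\delta.$$

*Proof.* By (2), $y_a-Z_a=v_{a,f}(\theta-\phi)-s_f(\phi,Z)/|A_f|$. Hence
$$\|y-Z\|_1\le2\sum_{c\in C_x}|\theta_c-\phi_c|+\sum_{f\in x}|s_f(\theta,Z)|.\tag{5}$$
By Lemma 11, the first term is at most $2d(\eta\Delta(x,\theta)+2\delta)$.

The current $Z$ satisfies Lemma 12 with accuracy $2\delta$. Put $\rho=4\Lambda\delta$. Every slack of $Z$ is at least $-\rho$. By (1), the slacks of the deals in $x$ sum to at most $\Delta(x,\theta)+\rho$. So the second term of (5) is at most $\Delta(x,\theta)+(2n+1)\rho$. This gives the first claim. The second follows from $I(\theta,Z)\le n\rho$. ∎

*Proof of Theorem 4.* If $T<d\lambda$, all rounds lie in the first epoch and all transfers are zero. Each quantity to be bounded is then at most $2dT\le2d\sqrt{d\lambda T}$.

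Otherwise let $K$ be the last epoch begun. Then $d\lambda4^{K-1}\le T$. Writing $\delta(t)$ for the accuracy in round $t$,
$$\sum_{t\le T}\delta(t)\le\sum_{k\le K}d\lambda2^k\le4\sqrt{d\lambda T}.\tag{6}$$
Fix a tape in $\mathcal E$. By Lemmas 11 and 13, both $\mathbb E_L\sum_tI(\theta,y(t))$ and $\mathbb E_L\sum_t\|y(t)-Z(t)\|_1$ are $O((K+n)\Lambda\sqrt{d\lambda T})$. The epoch lengths are deterministic, so Lemma 12 gives
$$\Big\|\mathbb E_L\sum_t\big(Z(t)-u(\theta)\big)\Big\|_1\le2\Lambda\sum_t\delta(t),$$
$$\mathbb E_L\sum_t\|Z(t)-u(\theta)\|_1\le4\Lambda\Big(2T\sum_t\delta(t)\Big)^{1/2}.$$
The second line uses Cauchy–Schwarz. Together with (6), these inequalities give the required bounds on $\mathcal E$.

For an arbitrary tape, (3) gives $\mathbb E_L\|Z\|_1\le d(2K+1)$, and (5) gives $\|y\|_1\le2\|Z\|_1+5d$. The complement of $\mathcal E$ therefore contributes $O(dK)$ in total. ∎

### A.2 Proof of Theorem 3

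We first record a way to verify (A3). Let $\theta(t)$, $0\le t\le1$, be the segment from $\theta$ to $\theta'\in\mathcal B(\theta;\varepsilon,0)$, where $\varepsilon\le1/(4d)$. Lemma 10 gives
$$|\dot\theta_c|\le\tfrac43\varepsilon\,g_c(\theta(t)).\tag{7}$$
Suppose that $u$ is Lipschitz and that for almost every $t$
$$|\dot u_f|+|\dot v_f|\le G\varepsilon\,\sigma_f(\theta(t)),\qquad\text{where }G\varepsilon\le1.\tag{8}$$
Grönwall's inequality gives $\sigma_f(\theta(t))\le e^{G\varepsilon t}\sigma_f(\theta)$. Integrating (8), we obtain
$$|u_f(\theta')-u_f(\theta)|\le(e^{G\varepsilon}-1)\sigma_f(\theta)\le2G\varepsilon\,\sigma_f(\theta).\tag{9}$$

Now let $u$ be continuous and piecewise linear. Then $\Theta$ is a finite union of $d$-dimensional polytopes, called *cells*, on each of which $u$ and all the $g_c$ are affine. In particular (A1) holds for some $\Lambda$.

**Part (a).** Consider a cell $P$ and a pair $(f,c)$ such that $c\in C_f$ or $\partial u_f/\partial\theta_c\ne0$ on $P$. At any vertex of $P$ where $\sigma_f=0$, insulation forces $g_c=0$. Both functions are affine and nonnegative on $P$. Taking the largest ratio over the other vertices shows that $g_c\le G_0\sigma_f$ on $P$, with one constant $G_0$ for all such $(P,f,c)$.

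This gives (A2). Any segment splits into finitely many pieces, each within one cell. So the same inequality and (7) give (8) for some $G$, and (9) gives (A3). Thus $u$ is $\Lambda$-insulated for some $\Lambda$, and Theorem 4 applies. The lower bound is Theorem 8.

**Part (b).** Observe each coordinate $\lceil T^{2/3}\rceil$ times with zero transfers, and let $\phi$ be the vector of clipped means. Afterwards play an allocation that is efficient for $\phi$, with transfers (2) for $Z=u(\phi)$. By (1), every chosen deal has $s_f(\phi,Z)=0$. Hence $\|y-u(\theta)\|_1=O(\|\phi-\theta\|_1)$, which has mean $O(T^{-1/3})$. Since $I(\theta,y)\le\|y-u(\theta)\|_1$, the regret is $O(T^{2/3})$. The lower bound is Theorem 7.

**Part (c).** Never trading has regret at most $dT$. The lower bound is Theorem 8. ∎

### A.3 Proof of Theorem 5

**Part (a).** The nucleolus is unique, lies in the core when the core is nonempty, and is a continuous piecewise linear function of the coalition values [12, 22]. The values $V_\theta(Q)$ are continuous and piecewise linear in $\theta$. It remains to prove insulation.

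First, *a tied deal has no hidden coordinate*. Suppose that $c\in C_f$ is hidden, and raise $\theta_c$ by $g_c(\theta)$. This leaves $W^*$ unchanged. The new core is nonempty and lies in the old one. Its points have old slack at least $g_c(\theta)$ on $f$, so $f$ is not tied.

Fix $\theta^\circ$, with nucleolus $z^\circ$. Call $z(Q)-V_\theta(Q)$ the slack of the coalition $Q$. Let $\mathcal T$ be the set of coalitions with zero slack at $(\theta^\circ,z^\circ)$. It contains $A$.

Each $Q\in\mathcal T$ has zero slack on the whole core. Otherwise, averaging $z^\circ$ with another core point would reduce the number of zero slacks, contradicting lexicographic optimality. If a deal $f$ is tight, then $A_f\in\mathcal T$ and $v_f(\theta^\circ)=V_{\theta^\circ}(A_f)$. So $f$ is tied and has no hidden coordinate. This is condition 1.

Let $Q\in\mathcal T$. For $\theta$ near $\theta^\circ$, the value $V_\theta(Q)$ is attained by a partition that is optimal at $\theta^\circ$. The deals of such a partition have nonnegative slacks at $(\theta^\circ,z^\circ)$ that sum to zero, so they are all tight. Hence, near $\theta^\circ$, the value $V_\theta(Q)$ does not depend on the coordinates hidden at $\theta^\circ$.

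Let $\theta,\theta'$ be close to $\theta^\circ$ and differ only in those coordinates. Let $z,z'$ be their nucleoli. By continuity, in both games and at each of $z$, $z'$ and $(z+z')/2$, all slacks in $\mathcal T$ are smaller than all other slacks. The sorted slack vector therefore begins with the sorted slacks in $\mathcal T$. These are the same function $\Phi$ of the payoff vector in both games. Optimality of $z$ and of $z'$ gives $\Phi(z)=\Phi(z')$.

Suppose that $z(Q)\ne z'(Q)$ for some $Q\in\mathcal T$. Consider the smallest slack value that $z$ and $z'$ attain on different subsets of $\mathcal T$. Their midpoint has the same entries below this value and fewer entries equal to it. The midpoint is thus lexicographically better than $z$, a contradiction. So $z_f=z'_f$ for every deal $f$ that is tight at $\theta^\circ$. This is condition 2.

**Part (b).** Let $q\le n^2$ be the number of deals, and let $H$ be the $q\times n$ deal–agent incidence matrix. It has rank $n$ and is totally unimodular, since the market is bipartite. For $\mu>0$, let $z^\mu(\theta)$ minimize
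$$z(A)/\mu-\sum_f\log s_f(\theta,z).$$
The minimizer is unique and smooth in $\theta$. It traces the central path of the linear program that minimizes $z(A)$ subject to nonnegative slacks. As $\mu\to0$, the central path converges to the analytic center of the optimal face [17], which is the core. So it suffices to prove the inequalities (A1)–(A3) for $z=z^\mu$, with its slacks $s_f$ in place of $\sigma_f$.

The optimality condition is
$$\sum_{f:\,a\in A_f}\mu/s_f=1\qquad\text{for all }a.\tag{10}$$
By total unimodularity, there is a random allocation $X$ that contains each deal $f$ with probability $\mu/s_f$. Averaging (1) gives $z(A)-\mathbb EW(X,\theta)=q\mu$. Since $z(A)\ge W^*(\theta)$, we get $\mathbb E\Delta(X,\theta)\le q\mu$. For $c\in C_f$, this expectation is at least $g_c\mu/s_f$. Hence $g_c\le qs_f$. As $|C_f|\le2$, (A2) holds with constant $2q$.

Differentiate (10) along a path in $\theta$. The resulting equations say that $\dot z$ minimizes
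$$\sum_f\big((H\dot z)_f-\dot v_f\big)^2/s_f^2.$$
A weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [5]. Here the inverses of those subsystems have entries in $\{0,\pm1\}$. So $\|\dot z\|_1\le n^2\|\dot v\|_\infty\le2n^2\|\dot\theta\|_\infty$, which gives (A1).

The vector $(\dot z_f/s_f)_f$ is an orthogonal projection of $(\dot v_f/s_f)_f$. Along the segment in (7), we have $|\dot v_f|\le3\varepsilon qs_f$ for every $f$. Thus $|\dot z_f|\le3\varepsilon q^{3/2}s_f$, and (8) holds with $G=6n^3$. By (9), (A3) holds with $\Lambda=12n^3$.

**Part (c).** Order statistics are continuous and piecewise linear. An efficient allocation leaves the $M$ goods with $M$ agents of highest valuation. At a clearing price $p$, the slack of the pair $(i,j)$ is
$$(p-B_i)_++(S_j-p)_+.\tag{11}$$

Let $0<\alpha<1$. A buyer with $B_i\ge p$, or a seller with $S_j\le p$, trades in some efficient allocation. Indeed, equality requires $p^-=p^+$, and then the tie can be broken either way. Such valuations are not hidden, so (11) gives condition 1.

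If $p^-<p^+$, no valuation equals $p$. Every tight deal then stays tight nearby, so $u_f=v_f$ locally. If $p^-=p^+$, then locally both endpoints are order statistics of the valuations that equal $p$, none of which is hidden. Agents with hidden valuations have zero payoff nearby. In both cases condition 2 follows.

For $\alpha=0$, take $B_1=1$, $B_2=0$ and $S_1=-1$. Give all other buyers the valuation $-2$ and all other sellers the valuation $2$. Then $p=0$, the pair $(2,1)$ is tight, and $B_2$ has gap $1$. The case $\alpha=1$ is symmetric.

**Part (d).** Each extreme payoff is the value of a linear program whose right-hand side is continuous and piecewise linear in $\theta$. So it has the same properties.

Give surplus $1$ to the pairs $(1,1)$, $(2,2)$ and $(1,2)$, and surplus $-1$ to all other pairs. In terms of the payoffs of buyers 1 and 2, the core is $0\le z_2\le z_1\le1$. The pair $(1,2)$ has slack $z_1-z_2$, and its coordinates have gap $1$. Its slack vanishes at the buyer-optimal point $(1,1)$ and at the seller-optimal point $(0,0)$, and hence on the segment between them. ∎

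**Regularity in these markets.** A pair without hidden coordinates is always tied. In an assignment market it belongs to an efficient allocation, so (1) applies. In a double auction each member trades in some efficient allocation, so (11) vanishes at every clearing price. Regularity therefore concerns only the outside options, which gives the description in Section 1.1.

### A.4 Proof of Proposition 6

**One price per round.** Algorithm 1 assigns a price $p_{ij}$ to each trading pair. If $(i,j)$ and $(i',j')$ both trade, the slack of $(i,j')$ is $p_{i'j'}-p_{ij}$. So any two prices differ by at most $I(\theta,y)$. Replacing all of them by the first changes $y$ by at most $nI(\theta,y)$ in $\ell_1$. This multiplies the bounds by $O(n)$.

To realize an allocation at a single price $p$, the selected agents bid $p$, the other buyers bid $p-1$, and the other sellers ask $p+1$.

**Sharing estimates.** Agents communicate through the outcomes of their actions, as in [7]. To send a bit to a given seller, a buyer bids $0$ or $-1$ while that seller asks $0$. All other buyers bid $-1$ and all other sellers ask $1$. The seller learns the bit by seeing whether she trades. The reverse direction is symmetric, and messages within one side are relayed.

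Replace $\lambda$ by $4\lambda$ and round $\bar\theta_c[i]$ to the nearest multiple of $2^{-i}$. The event $\mathcal E$ still has probability at least $1-1/T$. In each epoch, buyer 1 draws and broadcasts $L$, and each agent broadcasts her coordinates of the at most three vectors in (3). Every agent can then run Algorithm 1 herself.

Communication takes $O(n^2\log^2T)$ rounds in total, and their observations are discarded. Each such round costs $O(n)$, which is absorbed in the bound. ∎

## B Proofs of the Lower Bounds

Let $Y=T^{-1}\sum_ty(t)$ and $J=I(\theta,Y)$. Suppose that a policy has regret at most $R$ on every instance, and put $r=R/T$. Then
$$\mathbb EJ\le r,\qquad Y(A)\le W^*(\theta),\qquad\Big|\mathbb EY(Q)-\sum_{a\in Q}u_a(\theta)\Big|\le nr\quad(Q\subseteq A).\tag{12}$$
The first bound follows from convexity and the second from budget balance. The third holds because every $R_a\le R$ and $\sum_aR_a\ge0$.

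Rules, gaps and cores are homogeneous. So any point at which continuity or insulation fails can be scaled into $[-\frac12,\frac12]^d$.

**Lemma 14.** *Let $\theta$ and $\theta'=\theta+he_c$ lie in $\Theta$, with $h>0$ and $g_c(\theta)\ge\gamma>0$. Suppose that the social regret at $\theta$ is at most $R$. If $\psi:\mathbb R^A\to[0,b]$ is $1$-Lipschitz in $\ell_1$, then*
$$|\mathbb E_\theta\psi(Y)-\mathbb E_{\theta'}\psi(Y)|\le h\Big(\frac b2\sqrt{R/\gamma}+\frac R{\gamma T}\Big).$$

*Proof.* Let $T_c$ count the observations of $c$. Each costs at least $\gamma$ in welfare, so $\mathbb E_\theta T_c\le R/\gamma$. For a fixed history, evaluating $Y$ at $\theta'$ in place of $\theta$ changes it by $hT_c/T$ in $\ell_1$. This accounts for the second term.

By the divergence decomposition [13, Lemma 15.1], the relative entropy between the laws of the history is $h^2\mathbb E_\theta T_c/2$. By Pinsker's inequality, their total variation distance is at most $(h/2)\sqrt{R/\gamma}$. This accounts for the first term. ∎

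### B.1 Proof of Theorem 7

Put $w=T^{-1/3}$ and write $R=\kappa T^{2/3}$. Then $r=\kappa w$ and $w\sqrt R=\sqrt\kappa$. We show that $\kappa$ is bounded away from zero for large $T$.

**Case I: $u$ is pinned.** Let $f$ be tight at $\theta$, and let $c\in C_f$ have gap $\gamma>0$. Put $\theta'=\theta+we_c$, and let $\psi(y)$ be $s_f(\theta,y)$ clipped to $[0,w]$.

Under $\theta$ we have $s_f(\theta,Y)\ge-J$, so $\psi(Y)\le s_f(\theta,Y)+J$. By (12), $\mathbb E_\theta\psi(Y)\le(n+1)r$. Under $\theta'$ we have $s_f(\theta,Y)=s_f(\theta',Y)+w\ge w-J$, so $\mathbb E_{\theta'}\psi(Y)\ge w-r$. Lemma 14, divided by $w$, gives
$$1-(n+2)\kappa\le\tfrac12\sqrt{\kappa/\gamma}+\kappa/\gamma.$$
This bounds $\kappa$ away from zero.

**Case II: $u$ is not pinned.** Then condition 2 fails at some $\theta^\circ$, for a tight deal $f$ and a hidden coordinate $c$. The deal has no hidden coordinate, so by regularity it is tied.

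A small ball around $\theta^\circ$ is covered by the cells that contain $\theta^\circ$. On one such cell $P$, we must therefore have $\beta:=\partial u_f/\partial\theta_c\ne0$. Fix $\xi$ and $\zeta>0$ with $\xi,\ \xi+\zeta e_c\in P$, and put
$$\theta=\theta^\circ+w(\xi-\theta^\circ),\qquad\theta'=\theta+w\zeta e_c.$$
Both points lie in $P$, within $2w$ of $\theta^\circ$ in sup norm. We have $v_f(\theta)=v_f(\theta')$ and $\sigma_f(\theta')-\sigma_f(\theta)=\beta\zeta w$. For large $T$, also $g_c(\theta)\ge\gamma:=g_c(\theta^\circ)/2$.

The core at $\theta^\circ$ is the nonempty polyhedron given by nonnegative slacks and $z(A)\le W^*(\theta^\circ)$. The slack of $f$ vanishes on it. By the affine form of Farkas' lemma, there are constants $\mu,\mu_{f'}\ge0$ such that for all $z$
$$s_f(\theta^\circ,z)\le\mu\big(z(A)-W^*(\theta^\circ)\big)-\sum_{f'}\mu_{f'}s_{f'}(\theta^\circ,z).$$
Take $z=Y$ under either instance. Then $Y(A)-W^*(\theta^\circ)\le2dw$ and $s_{f'}(\theta^\circ,Y)\ge-J-2dw$. So there is a constant $G\ge1$ such that, under both instances,
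$$-J\le s_f(\theta,Y)\le G(w+J).$$

Let $\psi(y)$ be $s_f(\theta,y)$ clipped to $[0,Gw]$. Clipping changes the slack of $Y$ by at most $GJ$. By (12), under each instance $\mathbb E\psi(Y)$ is within $(n+G)r$ of the corresponding value of $\sigma_f$. Lemma 14, divided by $w$, gives
$$|\beta|\zeta-2(n+G)\kappa\le\zeta\Big(\frac G2\sqrt{\kappa/\gamma}+\kappa/\gamma\Big).$$
Again $\kappa$ is bounded away from zero. ∎

### B.2 Proof of Theorem 8

Consider $\theta=\pm he_c$ with $h=1/(2\sqrt T)$. Under the plus sign, a round loses $h$ if $c$ is not observed. Under the minus sign, it loses $h$ if $c$ is observed. The relative entropy between the two histories is at most $2h^2T=\frac12$, so their total variation distance is at most $\frac12$. The two social regrets therefore sum to at least $hT/2=\sqrt T/4$.

Next suppose that $\theta^{(m)}\to\theta^\circ$ in $\Theta$, while $|u_a(\theta^{(m)})-u_a(\theta^\circ)|\ge\zeta>0$. Let $\psi(y)$ be $y_a$ clipped to $[0,d]$. The outside options give $Y_a\ge-J$ and $Y(A\setminus\{a\})\ge-J$. Hence $-J\le Y_a\le d+J$. By (12),
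$$|\mathbb E_\theta\psi(Y)-u_a(\theta)|\le(n+1)r\qquad\text{for all }\theta\in\Theta.$$
For fixed $T$, the function $\theta\mapsto\mathbb E_\theta\psi(Y)$ is continuous. Indeed, the argument of Lemma 14 with $T_c\le T$ bounds its increment by $\|\theta-\theta'\|_1+d\sqrt T\|\theta-\theta'\|_2/2$. Letting $m\to\infty$ gives $\zeta\le2(n+1)R/T$. ∎

### B.3 Proof of Theorem 9

Fix $\theta$ in the given open set, scaled into the interior of $\Theta$. Put
$$\gamma=g_c(\theta),\qquad\beta=|\partial u_a/\partial\theta_c|,\qquad h=\sqrt{\gamma/R},\qquad b=\beta h.$$
Since $R\ge\sqrt T/8$, for large $T$ the point $\theta'=\theta+he_c$ lies in $\Theta$ and satisfies $|u_a(\theta')-u_a(\theta)|=b$.

Let $D$ be the supremum of $\mathbb E|Y_a-u_a|$ over all instances, and let $\psi(y)=\min\{|y_a-u_a(\theta)|,b\}$. Then $\mathbb E_\theta\psi(Y)\le D$ and $\mathbb E_{\theta'}\psi(Y)\ge b-D$. Lemma 14 gives
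$$b-2D\le b/2+hR/(\gamma T).$$
If $R\le\beta\gamma T/4$, the right side is at most $3b/4$. Hence $TD\ge Tb/8=\beta\sqrt\gamma\,T/(8\sqrt R)$. ∎
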